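\documentclass[11pt]{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}

\newcommand{\topic}[1]{\vspace{0.2cm}\noindent{\bf #1:}}
\DeclareMathOperator{\tran}{Tran}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\newcommand{\mix}{\boldsymbol{\vartheta}}
\newcommand{\tmix}{\widetilde{\mix}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\tF}{\widetilde{F}}
\renewcommand{\d}{\mathrm{d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{A Polynomial-Time Method of Moments for\\ Arbitrary Gaussian Mixtures without Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
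We study the recovery of a mixture of $k$ Gaussians in $\R^d$ from noisy moments, when every component has its own unknown covariance matrix. The error is the transportation distance between the mixing measures. Known algorithms for this problem search a grid or solve a general polynomial system, and take time exponential in $k$ even on the line. We give an algorithm that reaches error $\eps$ in $\poly(d,k,\log(1/\eps))$ bit operations. It assumes only that the parameters are bounded: components may be arbitrarily close, weights arbitrarily small, and covariances singular. It reads $O(k^2)$ moments of each of $O(d^2)$ one-dimensional projections, to accuracy $2^{-\poly(k)}(\eps/d)^{O(k^3)}$. The algorithm is a noncommutative form of Prony's method, in which a differential operator takes the place of the Prony polynomial. Its analysis rests on a new inequality. If a short sum of polynomials times Gaussians has small low-order Taylor coefficients, then the sum splits into tight clusters, each of which is small on its own. As an application, arbitrary Gaussian mixtures with bounded parameters can be learned in one pass over $2^{\poly(k)}(d/\eps)^{O(k^3)}$ samples, with polynomial post-sampling time.
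\end{abstract}

\section{Background}

In 1894, Pearson \cite{Pearson} fitted a mixture of two Gaussians by matching five moments, which led him to an equation of degree nine. His method of moments is still the main tool for learning mixtures with provable guarantees. It has a sampling phase, which estimates the moments, and a post-sampling phase, which turns them into parameters. The first phase only maintains running sums. This paper is about the complexity of the second.

If the components share a known variance, the second phase reduces to recovering $k$ point masses from their moments, and Prony's method \cite{Prony} does this by linear algebra and root finding. Fan and Li \cite{FL} showed that a regularized form of Prony's method tolerates noise without any separation assumption, and they extended it to higher dimensions. This gives polynomial post-sampling time for Gaussian mixtures with a known common covariance. They left the case of an unknown covariance for future work. We treat the general case, which is the one Pearson considered: each component has its own unknown covariance.

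\topic{The Gaussian moment problem on the line}
We identify the Gaussian $\calN(\mu,v)$ with the point $z=(\mu,v)$ of the rectangle $\Omega=[-1,1]\times[0,1]$. A mixture of at most $k$ Gaussians is then a $k$-spike distribution $\mix=\sum_{j=1}^k w_j\delta_{z_j}$ on $\Omega$, and its moments are
\[
M_n(\mix)=\sum_{j=1}^k w_j\,\mathbb{E}_{x\sim\calN(\mu_j,v_j)}[x^n].
\]
We are given numbers $M'_n$ with $|M'_n-M_n(\mix)|\le\xi$ for $0\le n\le K$. Following \cite{FL}, $K$ is called the moment number and $\xi$ the moment accuracy. The task is to output a $k$-spike distribution $\tmix$ within transportation distance $\eps$ of $\mix$. This requirement makes sense for every mixture. When the components are separated and not too light, a small enough $\eps$ forces the recovery of each of them.

The spikes lie in the plane, but we see only one moment of each order. In particular, we do not see the mixed moments $\sum_j w_j\mu_j^av_j^b$ that the two-dimensional algorithm of \cite{FL} requires.

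\topic{The Gaussian moment problem in higher dimensions}
Now the spikes $\theta_j=(\mu_j,\Sigma_j)$ lie in
\[
\Theta_d=\{(\mu,\Sigma):\ \|\mu\|_2\le1,\ 0\preceq\Sigma\preceq I\}.
\]
For $\|u\|_2\le1$, the projection of $\calN(\mu,\Sigma)$ along $u$ has parameters $\pi_u(\mu,\Sigma)=(u^\top\mu,u^\top\Sigma u)\in\Omega$. Let $\Pi_u(\mix)$ be the image of $\mix$ under $\pi_u$. The algorithm names some directions $u$ and receives noisy moments of each $\Pi_u(\mix)$. Any other bound on the parameters reduces to this one by scaling.

\subsection{Applications and connections to prior work}

\topic{A common covariance}
For one unknown variance shared by all components, Lindsay \cite{Lindsay} found the variance as a root of a Hankel determinant, and Wu and Yang \cite{WY} proved optimal rates for his estimator. Doss, Wu, Yang and Zhou \cite{DWYZ} determined the rate in high dimension for a known covariance. Bui \cite{Bui} did so for an unknown common covariance, using a computationally unrestricted estimator. All of these works remove the common Gaussian factor and are left with point masses. When the variances differ, no single deconvolution does that.

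\topic{Different covariances}
Kalai, Moitra and Valiant \cite{KMV}, Moitra and Valiant \cite{MV}, and Belkin and Sinha \cite{BS} proved that general Gaussian mixtures are learnable in polynomial time for each fixed $k$. On the line, $4k-2$ moments determine the mixture \cite{MV}, and $4k-3$ do not \cite{GB}. The passage from moments to parameters in \cite{MV,BS} is an exhaustive search. Hardt and Price \cite{HP} gave a fast and optimal algorithm for $k=2$. The outlier-robust algorithms of \cite{BDJKKV,LM} are again polynomial for fixed $k$, and minimax rates for fixed $k$ have recently been studied in \cite{R1,R2}. In algebraic statistics, the moment equations are solved by Gr\"obner bases or homotopy continuation \cite{AFS,LAR}, at a cost that grows rapidly with $k$. We know of no earlier algorithm for this problem that is proved to run in time polynomial in $k$, even for $d=1$.

\section{Our Contributions}

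\noindent{\bf One dimension.}
Our main result is that Pearson's problem can be solved in polynomial time for any number of components, in the presence of noise and without separation. Table~\ref{tab:results} compares it with earlier work.

\begin{theorem}[One dimension, informal]
From $O(k^2)$ moments of an arbitrary mixture of $k$ Gaussians with parameters in $\Omega$, given to accuracy $2^{-\poly(k)}\eps^{O(k^3)}$, we can compute a mixture of at most $k$ Gaussians within transportation distance $\eps$. The algorithm is deterministic and uses $\poly(k,\log(1/\eps))$ bit operations.
\end{theorem}

The moment number and the number of bits per moment are polynomial, but they do not match the lower bounds. These are $4k-2$ moments and, for small $\eps$, accuracy $\eps^{\Omega(k)}$, as one sees by shrinking the example of \cite{GB}.

\begin{table}[t]
\centering\small
\begin{tabular}{|l|l|c|c|c|}
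\hline
Reference & Covariances & $K$ & Accuracy $\xi$ & Post-sampling time\\ \hline
\cite{FL} & common, known & $2k-1$ & $(\eps/dk)^{O(k)}$ & $O(dk^3)$\\ \hline
\cite{Lindsay,WY}, $d=1$ & common, unknown & $2k$ & $(\eps/k)^{O(k)}$ & $\poly(k)$\\ \hline
\cite{MV}, $d=1$ & arbitrary & $4k-2$ & $\eps^{O_k(1)}$ & $(1/\eps)^{\Omega(k)}$\\ \hline
General solver \cite{Renegar}, $d=1$ & arbitrary & $4k-2$ & exact & $k^{O(k)}$\\ \hline
Theorems~\ref{thm:one} and \ref{thm:high} & arbitrary & $O(k^2)$ & $2^{-\poly(k)}(\eps/d)^{O(k^3)}$ & $\poly(d,k)$\\ \hline
\end{tabular}
\caption{Recovering a mixture of $k$ Gaussians from moments. Factors polynomial in $\log(1/\eps)$ are omitted from the last column.}
\label{tab:results}
\end{table}

\topic{Our techniques}
The moment generating function of the mixture is $F(t)=\sum_j w_je^{\mu_jt+v_jt^2/2}$. Prony's method looks for a differential operator with constant coefficients that annihilates $F$. We allow polynomial coefficients. A dimension count shows that some nonzero $L=\sum_{a+b\le2k}c_{ab}t^a\partial^b$ annihilates $F$, and finding one is a linear problem.

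Annihilating operators have been used to invert moments of piecewise D-finite functions by Batenkov \cite{Batenkov}, and to reconstruct sums of affine powers by Garc\'ia-Marco, Koiran and Pecatte \cite{GKP}. Liu and Moitra \cite{LM} isolate Gaussian components by differential operators in their identifiability proof; their operators are built from the parameters and have order exponential in $k$. For exact moments, our algorithm is a short adaptation of these ideas (Proposition~\ref{prop:exact}). The substance of the paper is the noisy case, which has three difficulties.

First, $LF\approx0$ does not imply that $L$ nearly annihilates each component, because the components may cancel. For point masses, Fan and Li rule this out by integrating the square of the Prony polynomial. That integral is not among our data. We prove a \emph{splitting inequality} instead (Lemma~\ref{lem:split}), which says that cancellation can only take place inside tight clusters. Removing components one at a time would raise the error to a fractional power at every step, and the number of bits would become exponential in $k$. Our proof follows the sum outward along a complex ray and separates two groups of terms when their growth rates diverge. The losses at successive scales then telescope.

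Second, the operators form a noncommutative algebra, so we need a substitute for the roots of a polynomial. We define approximate roots in rescaled local coordinates. A robust division algorithm shows that $L$ has at most $2k$ separated ones (Lemma~\ref{lem:few}), and they can be found by solving inequalities in just two variables.

Third, some of these roots may be spurious. We compute the weights by a linear program, and a second use of the splitting inequality shows that every feasible solution is accurate.

\vspace{0.2cm}\noindent{\bf Higher dimensions.}
The one-dimensional algorithm extends with a polynomial loss.

\begin{theorem}[Higher dimensions, informal]
An arbitrary mixture of $k$ Gaussians with parameters in $\Theta_d$ can be recovered within transportation distance $\eps$, with probability $0.99$, in $\poly(d,k,\log(1/\eps))$ bit operations. The input consists of $O(k^2)$ moments of each of $O(d^2)$ projections, to accuracy $2^{-\poly(k)}(\eps/d)^{O(k^3)}$.
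\end{theorem}

\topic{Our techniques}
As in \cite{KMV,MV}, we project along a random direction and small perturbations of it. Individual spikes cannot be matched across these projections, since close spikes may be confused. We therefore take finite differences of \emph{cluster sums}. These are linear in the parameters and stable in transportation distance, so no gap in the pairwise distances is needed.

\vspace{0.2cm}\noindent{\bf Application to learning Gaussian mixtures.}
Estimating the moments from samples gives a one-pass algorithm with $2^{\poly(k)}(d/\eps)^{O(k^3)}$ samples and polynomial post-sampling time (Theorem~\ref{thm:learn}). For comparison, the algorithm of \cite{MV} uses $(d/\eps)^{q(k)}$ samples and time with $q(k)=k^{\Omega(k)}$; see \cite[Section 1.2]{BDJKKV}. The algorithm of \cite{BDJKKV} uses $d^{O(k)}\poly_k(1/\eps)$ samples and time, which is better than our sample bound in its dependence on $d$. Both give guarantees in total variation that need no bound on the parameters. Neither has polynomial post-sampling time.

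\section{Preliminaries}\label{sec:pre}

We write $\|\theta\|_1$ for the sum of the absolute values of all entries of $\theta=(\mu,\Sigma)$. For $z=(\mu,v)\in\R^2$ and $s>0$, let
\[
|z|=|\mu|+|v|,\qquad |z|_s=|\mu|s+|v|s^2,\qquad q_z(t)=\mu t+vt^2/2,\qquad g_z=e^{q_z}.
\]
For complex $t$ with $|t|\le s$, both $|q_z(t)|$ and $|tq_z'(t)|$ are at most $|z|_s$. The coefficient of $t^n$ in an entire function $G$ is denoted by $[G]_n$. By Cauchy's estimate, it is bounded by the maximum of $|G|$ on the unit disc. The moment generating function of $\mix$ is
\[
F=\sum_j w_jg_{z_j},\qquad [F]_n=M_n(\mix)/n!.
\]
In particular $|M_n(\mix)|\le e^{3/2}n!$. If the $z_j$ are distinct and the $P_j$ are nonzero polynomials, then the functions $P_jg_{z_j}$ are linearly independent. Indeed, the one with the lexicographically largest $(v_j,\mu_j)$ dominates as $t\to+\infty$.

\topic{Operators}
Let $\partial=\d/\d t$. An \emph{operator of degree at most $D$} is an expression $L=\sum_{a+b\le D}c_{ab}t^a\partial^b$ with real coefficients. For such an operator, $Lg_z/g_z$ is a polynomial in $t$ of degree at most $D$.

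\begin{lemma}\label{lem:exist}
For any $z_1,\dots,z_k$, some nonzero operator of degree at most $2k$ annihilates every $g_{z_j}$.
\end{lemma}
\begin{proof}
There are $k(2k+1)$ homogeneous linear conditions on $(k+1)(2k+1)$ coefficients.
\end{proof}

\topic{Transportation distance}
$\tran(P,Q)$ is the minimum of $\mathbb{E}\|\theta-\theta'\|_1$ over all couplings of $\theta\sim P$ and $\theta'\sim Q$. If $f$ is $\ell$-Lipschitz, then $|\int f\,\d(P-Q)|\le\ell\cdot\tran(P,Q)$. Throughout, we assume without loss of generality that $\eps\le1/2$ is a power of $1/2$.

\section{An Efficient Algorithm for the One-Dimensional Problem}\label{sec:one}

Let $m_0\ge3$ be the absolute constant of Lemma~\ref{lem:split}. Let $C_1$, and then $C_2$, be sufficiently large absolute integer constants. Set
\begin{equation}\label{eq:params}
N=18(m_0k)^2,\quad K=N+2k,\quad \gamma=(100k)^{-2k},\quad \eta=(2^{-k^5}\eps)^{C_1k},\quad \xi=\eta^{C_2k^2}.
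\end{equation}

We first define approximate roots. For $z\in\Omega$, consider the operators
\[
X=\eta^4t,\qquad Y_z=\eta^{-3}(\partial-q_z'(t)).
\]
They satisfy $Y_zX=XY_z+\eta$ and $Y_zg_z=0$. An operator $L$ of degree at most $D$ has a unique expansion $L=\sum_{a+b\le D}c^z_{ab}X^aY_z^b$, which plays the role of a Taylor expansion at $z$. Put
\[
\|L\|_z=\Big(\sum_{a,b}(c^z_{ab})^2\Big)^{1/2},\qquad \res_z(L)=\Big(\sum_a(c^z_{a0})^2\Big)^{1/2}.
\]
Thus $Lg_z=0$ exactly when $\res_z(L)=0$. We call $z$ a \emph{$\gamma$-root} of $L$ if $\res_z(L)\le\gamma\|L\|_z$.

Algorithm~\ref{alg:one} finds an operator that nearly annihilates the noisy generating function $\tF$, and covers its $\gamma$-roots by a small set $Z$. It then fits real polynomials $H_y$, $y\in Z$, of degree at most $k$, subject to the linear constraints
\begin{equation}\label{eq:lp}
\begin{gathered}
H_y(0)\ge0,\qquad \sum_{y\in Z}H_y(0)=1,\qquad |[H_y]_l|\le3\eta^lH_y(0)\quad(1\le l\le k),\\
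\Big|\Big[\tF-\sum_{y\in Z}H_yg_y\Big]_n\Big|\le\eta^k\quad(0\le n<N).
\end{gathered}
\end{equation}
The constant term of $H_y$ is the weight of $y$. The other terms absorb the displacement between $y$ and the true spikes near it. The last step reduces the number of spikes to $k$.

\begin{algorithm}[t]
\caption{Algorithm for the one-dimensional problem}\label{alg:one}
\begin{algorithmic}[1]
\REQUIRE number of components $k$, target error $\eps$, noisy moments $M'_0,\dots,M'_K$
\ENSURE a distribution on $\Omega$ with at most $k$ spikes
\STATE $\tF\leftarrow\sum_{n\le K}M'_nt^n/n!$ and $Z\leftarrow\emptyset$
\STATE $L\leftarrow$ a minimizer of $\max_{n<N}|[L\tF]_n|$ over operators of degree at most $2k$ with $\max|c_{ab}|=1$\label{line:L}
\WHILE{some $\gamma$-root $z\in\Omega$ of $L$ satisfies $|z-y|\ge3\eta^3$ for all $y\in Z$}
\STATE add to $Z$ a rational point of $\Omega$ within distance $\eta^3$ of such a $z$\label{line:Z}
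\ENDWHILE
\STATE find a solution of \eqref{eq:lp} and set $\nu\leftarrow\sum_{y\in Z}H_y(0)\delta_y$\label{line:nu}
\WHILE{$\nu$ has more than $k$ spikes}
\STATE choose spikes $y\ne y'$ minimizing $\nu(y)|y-y'|$, and move the mass of $y$ to $y'$\label{line:merge}
\ENDWHILE
\RETURN $\nu$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:one}
Let $\mix$ be any $k$-spike distribution on $\Omega$. Suppose $|M'_n-M_n(\mix)|\le\xi$ for $0\le n\le K$, where $K=O(k^2)$ and $\xi=2^{-O(k^8)}\eps^{O(k^3)}$ are given by \eqref{eq:params}. Then Algorithm~\ref{alg:one} outputs a distribution $\tmix$ on $\Omega$ with at most $k$ spikes and $\tran(\tmix,\mix)\le\eps$. It uses $\poly(k,\log(1/\eps))$ bit operations.
\end{theorem}

\subsection{Proof Sketch}

The noiseless case shows why $O(k^2)$ moments suffice, so we prove it first. The use of a Wronskian to bound the order of a zero is classical; see, e.g., \cite{VP}.

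\begin{proposition}\label{prop:exact}
Given the exact moments of order at most $3k^2+2k$, we can compute $\mix$ by solving two linear systems of size $O(k^2)$ and finding the roots of $O(k)$ univariate polynomials of degree at most $2k$.
\end{proposition}

\begin{proof}
Let $G=\sum_{j\le n}P_jg_{z_j}$, with distinct $z_j$ and nonzero $P_j$ of degree at most $D$. The Wronskian of the $n$ terms is $\prod_jg_{z_j}$ times a nonzero polynomial of degree at most $nD+\binom n2$. Replacing one term by $G$ leaves the Wronskian unchanged. Hence $G$ vanishes at $0$ to order at most $nD+\binom n2+n-1$. This is less than $3k^2$ when $n\le k$ and $D=2k$, and also when $n\le2k$ and $D=0$.

By Lemma~\ref{lem:exist}, we can find $L\neq0$ of degree at most $2k$ with $[LF]_n=0$ for $n<3k^2$. The first bound gives $Lg_{z_j}=0$ for every spike of positive weight. Since the order of $L$ is at most $2k$, at most $2k$ points $z$ satisfy $Lg_z=0$.

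We find these points as follows. If $L$ has degree exactly $e$, the coefficient of $t^e$ in $Lg_z/g_z$ is the nonzero polynomial $\sum_{a+b=e}c_{ab}v^b$. For each of its real roots $v$, expand the nonzero operator $e^{-vt^2/2}Le^{vt^2/2}$ as $\sum c'_{ab}t^a\partial^b$. Then $Lg_z/g_z=\sum c'_{ab}t^a\mu^b$, so the values of $\mu$ are the common roots of the polynomials $\sum_bc'_{ab}\mu^b$. Finally, the weights of these points solve the linear system that matches the first $3k^2$ coefficients of $F$. The second bound shows that the solution is unique.
\end{proof}

With noise, we only know that the first $N$ coefficients of $LF$ are small. The splitting inequality partitions the true spikes into very tight clusters $S$ such that $LF_S$ is small, where $F_S$ is the contribution of $S$ to $F$. For a spike $z$ of $S$, the ratio $F_S/g_z$ stays within a constant factor of the weight of $S$ on a large disc. So $Y_z$ nearly annihilates $F_S$, and $LF_S$ is governed by the coefficients $c^z_{a0}$. It follows that every spike of non-negligible weight is a $\gamma$-root (Lemma~\ref{lem:heavy}). This makes \eqref{eq:lp} feasible (Lemma~\ref{lem:feasible}).

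Since $|Z|\le2k$ (Lemma~\ref{lem:few}), the residual $F-\sum_yH_yg_y$ has at most $3k$ terms. Applying the splitting inequality to it shows that $\mix$ and $\nu$ put almost the same mass on each of a family of small sets (Lemma~\ref{lem:weights}). Appendices~\ref{app:split} and~\ref{app:one} give the complete proof.

\section{An Efficient Algorithm for Higher Dimensions}\label{sec:high}

Let $c>0$ be a small rational absolute constant, and set
\[
h=150k^2,\quad \kappa=\frac{1}{2d^2(2h+3)^2(2hd)^2},\quad \beta=\frac{\kappa\eps}{4k},\quad \tau=\frac{\beta}{48},\quad \eps_0=\frac{c\,\eps\beta^3}{kd^3}.
\]
Algorithm~\ref{alg:high} recovers the projections along $\binom{d+2}{2}$ nearby directions. It groups the spikes of the first projection into clusters, and follows a cluster $C$ through the other projections by means of the cutoff
\[
\psi_C(z)=\min\{1,\max\{0,\,2-4\dist(z,C)/\beta\}\}.
\]
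Up to a small error, the weighted sum of the projected means in a cluster is a linear function of the direction, and that of the projected variances is a quadratic function. Finite differences recover their coefficients.

\begin{algorithm}[t]
\caption{Algorithm for higher dimensions}\label{alg:high}
\begin{algorithmic}[1]
\REQUIRE number of components $k$, target error $\eps$, access to noisy moments of projections
\ENSURE a distribution on $\Theta_d$ with at most $k$ spikes
\STATE draw $x$ uniformly from $\{1,\dots,h\}^d$ and set $u\leftarrow x/(2hd)$
\STATE $u_a\leftarrow u+\tau e_a$ and $u_{ab}\leftarrow u+\tau e_a+\tau e_b$ for $a,b\in\{1,\dots,d\}$
\STATE for each direction $p$ among $u,u_a,u_{ab}$, run Algorithm~\ref{alg:one} to get $\nu_p$ with $\tran(\nu_p,\Pi_p(\mix))\le\eps_0$
\STATE join two spikes of $\nu_u$ if their distance is at most $\beta$
\FOR{each connected component $C$}
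\STATE $(A(p),V(p))\leftarrow\int z\,\psi_C(z)\,\d\nu_p(z)$ for each direction $p$
\STATE $\widehat\mu_a\leftarrow(A(u_a)-A(u))/\tau$ and $\widehat\Sigma_{ab}\leftarrow(V(u_{ab})-V(u_a)-V(u_b)+V(u))/(2\tau^2)$\label{line:diff}
\STATE $\widehat s_C\leftarrow(\widehat\mu,\widehat\Sigma)$
\STATE $\widehat\theta_C\leftarrow$ a rational point of $\Theta_d$ within $\eps/4$ of the Euclidean projection of $\widehat s_C/\nu_u(C)$ onto $\Theta_d$\label{line:proj}
\ENDFOR
\RETURN $\sum_C\nu_u(C)\delta_{\widehat\theta_C}$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:high}
Let $\mix$ be any $k$-spike distribution on $\Theta_d$. Algorithm~\ref{alg:high} chooses $\binom{d+2}{2}$ directions nonadaptively, and reads the first $O(k^2)$ moments of each projection to accuracy $2^{-O(k^8)}(\eps/d)^{O(k^3)}$. With probability at least $0.99$, it outputs a distribution $\tmix$ with at most $k$ spikes and $\tran(\tmix,\mix)\le\eps$. It uses $\poly(d,k,\log(1/\eps))$ bit operations.
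\end{theorem}

The proof is in Appendix~\ref{app:high}.

\section{Applications}

\subsection{Applications to Gaussian Mixture Learning}

\begin{theorem}\label{thm:learn}
Any mixture of $k$ Gaussians with parameters in $\Theta_d$ can be learned within transportation distance $\eps$, with probability at least $0.98$, in one pass over $2^{O(k^8)}(d/\eps)^{O(k^3)}$ samples. The algorithm stores $O(d^2k^2)$ running sums and spends $O(d^2k^2)$ arithmetic operations per sample. After the pass, it uses $\poly(d,k,\log(1/\eps))$ bit operations.
\end{theorem}

\begin{proof}
Choose the directions before the pass. For each direction $p$ and each $n\le K$, average $(p^\top x)^n$ over the samples $x$. Once $u^\top x$ is known, each $p^\top x$ costs $O(1)$ operations. A single term has variance at most $M_{2n}(\Pi_p(\mix))\le e^{3/2}(2K)!$. Let $\xi$ be the accuracy in Theorem~\ref{thm:high}. By Chebyshev's inequality and a union bound, $O(d^2K(2K)!\,\xi^{-2})$ samples make all averages accurate to $\xi/2$ with probability $0.99$. Round the averages and apply Theorem~\ref{thm:high}.
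\end{proof}

\subsection{Applications to the Heat Equation}

Fan and Li observe that their algorithm locates point sources of heat that were released at the same known time. Theorem~\ref{thm:high} allows different unknown times. Suppose that amounts $w_j$ of heat, of total one, are released at points $x_j$ of the unit ball at times $t_j\in[0,1)$. Under the equation $\partial_tf=\frac12\Delta f$, the temperature at time $1$ is the density of $\sum_jw_j\calN(x_j,(1-t_j)I)$. So noisy moments of this one temperature profile yield the places, times and amounts, in transportation distance and in polynomial time.

\section{Concluding Remarks}

Different unknown covariances do not prevent a polynomial-time passage from moments to parameters, and neither does a lack of separation. We have not optimized the factor $2^{-O(k^8)}$, and we make no claim of practical efficiency. Two gaps remain. Our operator has $\Theta(k^2)$ coefficients, and we do not know whether $O(k)$ moments suffice in polynomial time, even without noise. We also do not know whether a polynomial-time algorithm can work with accuracy $\eps^{O(k)}$ in place of $\eps^{O(k^3)}$.

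\newpage
{\centering{\huge\textsc{Appendix}}\par}
\appendix

\section{A Splitting Inequality}\label{app:split}

For $G=\sum_{j\in I}P_jg_{z_j}$ and $S\subseteq I$, write $G_S=\sum_{j\in S}P_jg_{z_j}$. The following lemma assumes nothing about the distances between the $z_j$ or the sizes of the individual $P_j$.

\begin{lemma}\label{lem:split}
There is an absolute integer constant $m_0\ge3$ such that the following holds for all integers $m\ge m_0$. Let $G=\sum_{j\in I}P_jg_{z_j}$, where $|I|\le m$, $z_j\in\Omega$ and $\deg P_j\le m$. Let $0<\delta\le1$, and suppose that $|[G]_n|\le1$ for all $n$ and $|[G]_n|\le\delta$ for $n<18m^2$. Then for every $R\ge1$ there are a partition of $I$ and a complex number $\omega$ with $|\omega|=1$ such that, for every part $S$ and all $i,j\in S$,
\begin{enumerate}
\item[(a)] $|z_i-z_j|_R\le1$;
\item[(b)] $|G_S(\omega s)/g_{z_i}(\omega s)|\le2^{O(m^7)}R^{18m^2}\sqrt\delta$ for all $s\in[1,R]$.
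\end{enumerate}
\end{lemma}

We first add up terms with equal $z_j$, and let each group whose sum is zero be a part of its own. So we may assume that the $z_j$ are distinct, the $P_j$ are nonzero and $I\neq\emptyset$. Put $B=m^6$ and $R'=BR$. In this appendix, the constants in $O(\cdot)$ do not depend on $m_0$.

\subsection{The Partition and the Ray}

We build a binary tree of subsets of $I$, with root $I$. If $|S|\ge2$, let $\sigma(S)$ be the number $s>0$ with $\max_{i,j\in S}|z_i-z_j|_s=B$. If $|S|=1$, let $\sigma(S)=\infty$. Then $\sigma(S)>1$, and passing to a subset does not decrease $\sigma$. A node $S$ is a leaf if $\sigma(S)\ge R'$. The leaves form our partition. They satisfy (a), because $|z|_R\le|z|_{R'}/B$.

Any other node $S$ is split as follows. Write $\sigma=\sigma(S)$, and take a difference $z_i-z_j=(a,b)$ within $S$ for which $|a|+|b|\sigma=B/\sigma$. The function $\ell(s)=a+bs$ satisfies $a=2\ell(\sigma/2)-\ell(\sigma)$ and $b\sigma=2\ell(\sigma)-2\ell(\sigma/2)$. Hence $|\ell(s_0)|\ge B/(7\sigma)$ for some $s_0\in\{\sigma/2,\sigma\}$. The sorted list of the numbers $q_{z_j}'(s_0)$, $j\in S$, therefore has a gap of length at least $B/(7m\sigma)$. The children $S^+$ and $S^-$ consist of the indices above and below this gap.

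Let $[s_1,s_2]\subseteq[\sigma/2,\sigma]$ be the interval of length $\sigma/(14m)$ that has $s_0$ as an endpoint. For $i,j\in S$, the slope of $q'_{z_i-z_j}$ is at most $B/\sigma^2$ in absolute value. Thus
\begin{equation}\label{eq:gap0}
q'_{z_i-z_j}(s)\ge\frac{B}{14m\sigma}\qquad(i\in S^+,\ j\in S^-,\ s\in[s_1,s_2]).
\end{equation}

Next we choose the ray. For each node $S$, list its terms as $f_l=P_lg_{z_l}$, $1\le l\le|S|$, and form the Wronskians with respect to $t\partial$:
\[
W_l=\det\big((t\partial)^{i-1}f_j\big)_{i,j\le l}=A_l(t)\prod_{j\le l}g_{z_j},\qquad W_0=A_0=1.
\]
Here $A_l$ is a polynomial of degree at most $lm+l(l-1)\le2m^2$. It is nonzero because the $f_j$ are analytic and linearly independent. Multiplying all the $f_j$ by a function $f$ multiplies $W_l$ by $f^l$. So $A_l$ does not change when we divide all terms by the same $g_{z_*}$.

The tree has fewer than $2m$ nodes, so these polynomials have at most $4m^4$ zeros in all. For $m>24$, we can choose $\alpha\in[0,1/m]$ at angular distance at least $3m^{-6}$ from the argument of every nonzero zero. Let $\omega=e^{\mathrm{i}\alpha}$ and substitute $t=\omega e^x$, so that $t\partial=\d/\d x$. Every zero $\zeta$ satisfies
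\begin{equation}\label{eq:free}
|t-\zeta|\ge m^{-6}|t|\qquad\text{whenever }|\operatorname{Im}x|\le m^{-6}.
\end{equation}
The growth rate of $g_z$ along the ray is
\[
\lambda_z(s)=\frac{\d}{\d s}\re q_z(\omega s)=\mu\cos\alpha+vs\cos2\alpha .
\]
It is linear in $z$, and $|\lambda_z(s)-q_z'(s)|\le2m^{-2}(|\mu|+|v|s)$. For $m\ge100$, inequality \eqref{eq:gap0} therefore gives $\lambda_{z_i-z_j}(s)\ge B/(20m\sigma)$. Hence, at each internal node,
\begin{equation}\label{eq:gap}
\int_{s_1}^{s_2}\Big(\min_{i\in S^+}\lambda_{z_i}-\max_{j\in S^-}\lambda_{z_j}\Big)\d s\ge\frac{B}{280m^2}=\frac{m^4}{280}.
\end{equation}

\subsection{Growth along the Ray}

For an entire function $U$, let $J_U(s)$ be the vector with entries $((t\partial)^iU)(\omega s)$, $0\le i<m$, and let $\|\cdot\|$ be the Euclidean norm. The next lemma says that a sum grows neither much faster than its fastest term nor much slower than its slowest term, however its terms cancel. The proof uses Frobenius's factorization of a differential operator through Wronskians, a standard tool in zero counting \cite{VP,NY}.

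\begin{lemma}\label{lem:growth}
Let $S$ be a node, $z_*\in\Omega$ and $0<a\le b$. Suppose that $|z_j-z_*|_b\le B$ for all $j\in S$, and let $U=G_S/g_{z_*}$. Then $J_U\neq0$ on $(0,b]$, and
\begin{equation}\label{eq:growth}
\int_a^b\min_{j\in S}\lambda_{z_j-z_*}\,\d s-E\ \le\ \ln\frac{\|J_U(b)\|}{\|J_U(a)\|}\ \le\ \int_a^b\max_{j\in S}\lambda_{z_j-z_*}\,\d s+E,
\end{equation}
where $E=9m^2\ln(b/a)+O(m^3\log m)$. In particular,
\begin{equation}\label{eq:crude}
\Big|\ln\frac{\|J_U(b)\|}{\|J_U(a)\|}\Big|\le9m^2\ln(b/a)+O(B).
\end{equation}
\end{lemma}

\begin{proof}
Let $n=|S|$. In this proof, $f_1,\dots,f_n$ are the terms of $U$, and $W_l$ are their Wronskians. Define $\calL_lf=W(f_1,\dots,f_l,f)/W_l$, where $W$ denotes the Wronskian in the variable $x$. This is the unique monic differential operator of order $l$ that annihilates $f_1,\dots,f_l$. Since $\calL_{l-1}f_l=W_l/W_{l-1}$, uniqueness gives $\calL_l=(\d/\d x-\phi_l)\calL_{l-1}$, where $\phi_l$ is the logarithmic derivative of $W_l/W_{l-1}$. Counting zeros with multiplicity,
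\begin{equation}\label{eq:phi}
\phi_l=t\,q'_{z_l-z_*}(t)+\sum_{A_l(\zeta)=0}\frac{t}{t-\zeta}-\sum_{A_{l-1}(\zeta)=0}\frac{t}{t-\zeta}.
\end{equation}
Put $y_l=\calL_lU$. Then $y_0=U$, $y_n=0$, and $y=(y_0,\dots,y_{n-1})$ solves the linear system
\begin{equation}\label{eq:system}
\frac{\d y_{l-1}}{\d x}=\phi_ly_{l-1}+y_l\qquad(1\le l\le n).
\end{equation}
By \eqref{eq:free}, the coefficients are continuous for real $x$. As $U\not\equiv0$, the vector $y$ does not vanish at any real $x$.

We first compare $y$ with $J_U$. Fix a real $x_0\le\ln b$. On the disc $|x-x_0|\le m^{-6}$, each $\phi_l$ is analytic, and $|\phi_l|\le2B+4m^8$ by \eqref{eq:free}. Repeated use of \eqref{eq:system} expresses the derivatives of $U$ of order less than $m$ as combinations of the $y_l$, and conversely. Each of the at most $m$ steps differentiates the current coefficients, multiplies them by some $\phi_l$, and adds at most three terms. Shrink the radius of the disc by $m^{-7}$ at each step. By Cauchy's estimate, one step then increases the bound on the coefficients by a factor $m^{O(1)}$. So $\|J_U(e^{x_0})\|$ and $\|y(x_0)\|$ agree within a factor $m^{O(m)}$.

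The matrix of \eqref{eq:system} is a diagonal matrix plus a shift. For real $x$, this gives
\[
\min_l\re\phi_l-1\le\frac{\d}{\d x}\ln\|y\|\le\max_l\re\phi_l+1.
\]
With $s=e^x$, the first term of \eqref{eq:phi} has real part $s\lambda_{z_l-z_*}(s)$. There are at most $4m^2$ other terms. The term of a zero $\zeta$ has modulus at most $2$, unless $|\zeta|/2\le s\le2|\zeta|$. By \eqref{eq:free}, the integral of its modulus over that exceptional range, with respect to $x$, is at most
\[
\int_{|\zeta|/2}^{2|\zeta|}\frac{\d s}{\max\{\,|s-|\zeta||,\ m^{-6}|\zeta|/2\,\}}=O(\log m).
\]
The node $S$ has at most $2m^3$ zeros. Hence $|\re\phi_l-s\lambda_{z_l-z_*}(s)|\le8m^2+\chi(x)$ for all $l$, for a single function $\chi\ge0$ with $\int_\R\chi\,\d x=O(m^3\log m)$. Integrating from $\ln a$ to $\ln b$ proves \eqref{eq:growth}. Finally, $|\lambda_{z_j-z_*}(s)|\le B/b$ for $s\le b$, which gives \eqref{eq:crude}.
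\end{proof}

\subsection{Proof of Lemma~\ref{lem:split}}

For a node $S$ and a finite $s\le\sigma(S)$, define
\[
\Gamma_S(s)=\max_{i\in S}\|J_{G_S/g_{z_i}}(s)\|.
\]
By \eqref{eq:crude},
\begin{equation}\label{eq:move}
\Big|\ln\frac{\Gamma_S(b)}{\Gamma_S(a)}\Big|\le9m^2\ln(b/a)+O(B)\qquad(0<a\le b\le\sigma(S)).
\end{equation}
We claim that every internal node $S$, with $\sigma=\sigma(S)$, satisfies
\begin{equation}\label{eq:child}
\Gamma_{S^\pm}(\sigma)\le e^{O(B)}\,\Gamma_S(\sigma).
\end{equation}

Let $z_*$ be one of the points of $S$, and put $U^\pm=G_{S^\pm}/g_{z_*}$ and $U=U^++U^-$. Apply the lower bound of \eqref{eq:growth} to $U^+$ and the upper bound to $U^-$. By \eqref{eq:gap}, the ratio $\|J_{U^+}\|/\|J_{U^-}\|$ grows between $s_1$ and $s_2$ by a factor of at least
\[
\exp\big(m^4/280-O(m^3\log m)\big)\ge4,
\]
provided $m_0$ is large enough. So at one endpoint $s'\in\{s_1,s_2\}$, the ratio lies outside the interval $(1/2,2)$. Since $J_U=J_{U^+}+J_{U^-}$, both $\|J_{U^\pm}(s')\|$ are at most $2\|J_U(s')\|$. As $\sigma/2\le s'\le\sigma$, inequality \eqref{eq:crude} gives $\|J_{U^\pm}(\sigma)\|\le e^{O(B)}\Gamma_S(\sigma)$.

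It remains to replace $z_*$ by a point $z_i$ of the child. This multiplies $U^\pm$ by $g_{z_*-z_i}$. That function is at most $e^{e^2B}$ on the disc $|x-\ln\sigma|\le1$, so its first $m$ derivatives in $x$ at $\ln\sigma$ are at most $e^{O(B)}$. Leibniz's rule now gives \eqref{eq:child}.

Let $r=\delta^{1/(18m^2)}/4$. For $|t|\le2r\le1/2$, the hypotheses give
\[
|G(t)|\le2\delta+2(2r)^{18m^2}\le4\delta.
\]
Cauchy's estimate on the disc $|x-\ln r|\le1/2$ then yields $\Gamma_I(r)\le m^{O(m)}\delta$. Follow the path from the root to a leaf $S$, increasing the scale from $r$ to $R'$. At the scale $\sigma(T)$ of each internal node $T$ on the path, pass to the child by \eqref{eq:child}. Between these scales, use \eqref{eq:move}. The path has at most $m$ nodes, and the ratios of consecutive scales telescope. Therefore
\[
\Gamma_S(R')\le e^{O(mB)}(R'/r)^{9m^2}\delta .
\]
For $1\le s\le R$, one more use of \eqref{eq:move} gives
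\[
\Gamma_S(s)\le e^{O(mB)}(R')^{18m^2}r^{-9m^2}\delta=2^{O(m^7)}R^{18m^2}\sqrt\delta .
\]
The quantity in (b) is the modulus of the first entry of $J_{G_S/g_{z_i}}(s)$, so (b) follows.\qed

\section{Missing Details from Section~\ref{sec:one}}\label{app:one}

\subsection{Implementation Details of Algorithm~\ref{alg:one}}

We assume that each $M'_n$ is a rational number with $\poly(k,\log(1/\eps))$ bits. Since $|M_n(\mix)|\le e^{3/2}n!$, rounding achieves this at the cost of a factor $2$ in the accuracy.

For $n<N$, we have
\begin{equation}\label{eq:coef}
[L\tF]_n=\sum_{a+b\le2k,\ a\le n}c_{ab}\,\frac{M'_{n-a+b}}{(n-a)!},
\end{equation}
which is linear in the $c_{ab}$. So Line~\ref{line:L} amounts to $O(k^2)$ linear programs, one for each choice of a coefficient that is set to $1$. The resulting operator has rational coefficients of polynomial length.

Substitute $t=\eta^{-4}X$ and $\partial=\eta^3Y_z+\mu+v\eta^{-4}X$ into $L$, and reorder using $Y_zX=XY_z+\eta$. This computes each $c^z_{ab}$ as a rational polynomial in $(\mu,v)$ of degree at most $2k$. The condition of the first loop is thus an existential sentence about polynomial inequalities in two real variables.

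We use the following result of Renegar \cite{Renegar}. For a fixed number of variables, one can decide whether a Boolean combination of rational polynomial inequalities has a real solution, in a number of bit operations polynomial in the length of the formula, the degrees and the bit length of the coefficients. Repeated bisection of $\Omega$ finds a rectangle of diameter at most $\eta^3$ that contains a solution, using $O(\log(1/\eta))$ such decisions. Line~\ref{line:Z} takes one of its corners. We show below that the loop runs at most $2k$ times.

The constraints \eqref{eq:lp} form a rational linear program of polynomial size, and the final loop is elementary. The total cost is $\poly(k,\log(1/\eps))$ bit operations.

\subsection{Proof of Theorem~\ref{thm:one}}

Write $D=2k$. An operator of degree at most $D$ has $(k+1)(2k+1)\le6k^2$ coefficients. We always apply Lemma~\ref{lem:split} with $m=m_0k\ge3k$, so that $18m^2=N$. The constants in $O(\cdot)$ may now depend on $m_0$, but not on $C_1$ or $C_2$. For large $C_1$, we have $\eta\le\gamma\le1/(35k)$.

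\begin{lemma}\label{lem:few}
A nonzero operator of degree at most $D$ does not have $D+1$ $\gamma$-roots whose pairwise distances are at least $\eta^3$. Consequently $|Z|\le2k$.
\end{lemma}

\begin{proof}
We prove the following step. Let $1\le e\le D$ and $\eta\le\rho\le1/2$. Suppose that $L\ne0$ has degree at most $e$, and has $\rho$-roots $y_0,\dots,y_e$ at pairwise distances at least $\eta^3$. Then $e$ of these points are $(26D\rho)$-roots of a nonzero operator of degree at most $e-1$.

Number the points so that $\|L\|_{y_0}$ is smallest. The expansion at $y_0$ gives
\[
L=L_1Y_{y_0}+p(X),\qquad\|p\|\le\rho\|L\|_{y_0},
\]
where $\|p\|$ is the Euclidean norm of the coefficient vector. The operator $L_1$ has degree at most $e-1$, and it is nonzero because $\rho<1$. Let $L'=L_1Y_{y_0}$, and let $z$ be one of $y_1,\dots,y_e$. The expansion of $p(X)$ is the same at every point, and $\|p\|\le\rho\|L\|_z$ by the choice of $y_0$. Hence
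\begin{equation}\label{eq:div}
\res_z(L')\le2\rho\|L\|_z\le4\rho\|L'\|_z .
\end{equation}

We have $Y_{y_0}=Y_z+\alpha_0+\alpha_1X$ for real numbers $\alpha_0,\alpha_1$ with $\Lambda:=|\alpha_0|+|\alpha_1|\ge\eta^{-3}|z-y_0|\ge1$. Write $L_1=\sum_bp_b(X)Y_z^b$. Since $Y_z^bX=XY_z^b+b\eta Y_z^{b-1}$,
\[
L'=\sum_bp_b(X)\Big(Y_z^{b+1}+(\alpha_0+\alpha_1X)Y_z^b+b\eta\alpha_1Y_z^{b-1}\Big).
\]
As $D\eta\le1$, this gives $\|L'\|_z\le3\Lambda\|L_1\|_z$. The part of $L'$ that is free of $Y_z$ is $(\alpha_0+\alpha_1X)p_0+\eta\alpha_1p_1$. So \eqref{eq:div} implies
\[
\|(\alpha_0+\alpha_1X)p_0\|\le(12\rho+\eta)\Lambda\|L_1\|_z\le13\rho\Lambda\|L_1\|_z .
\]
If $|\alpha_0|\ge|\alpha_1|$, we recover $p_0$ from this product by multiplying with $\alpha_0^{-1}\sum_{i<D}(-\alpha_1X/\alpha_0)^i$ and discarding the powers $X^D$ and higher. Therefore $\|p_0\|\le(2D/\Lambda)\|(\alpha_0+\alpha_1X)p_0\|$. If $|\alpha_1|>|\alpha_0|$, the same bound follows by reversing the order of the coefficients. Thus $\res_z(L_1)=\|p_0\|\le26D\rho\|L_1\|_z$, which proves the step.

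Since $(26D)^D\gamma\le1/2$, we could apply the step $D$ times to a counterexample. We would obtain a nonzero constant with a $(1/2)$-root. This is impossible, as $\res_z$ and $\|\cdot\|_z$ agree on constants.

The $\gamma$-roots $z$ used in different rounds of Line~\ref{line:Z} are at distance at least $2\eta^3$ from each other. So there are at most $2k$ rounds.
\end{proof}

Call a spike $z_j$ \emph{heavy} if $w_j\ge\eta^{k+1}$. At least one spike is heavy.

\begin{lemma}\label{lem:heavy}
Every heavy spike is a $\gamma$-root of the operator $L$ of Line~\ref{line:L}.
\end{lemma}

\begin{proof}
By \eqref{eq:coef}, any operator $L_0$ of degree at most $D$ with coefficients in $[-1,1]$ satisfies $|[L_0(F-\tF)]_n|\le6k^2\xi$ for $n<N$. Comparing $L$ with a multiple of the operator of Lemma~\ref{lem:exist}, we get $|[LF]_n|\le12k^2\xi$ for $n<N$. Also $|F|\le e^4$ on $|t|\le2$, so $|LF|\le6k^2D!\,e^4$ on the unit disc.

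Now $LF=\sum_jw_jLg_{z_j}$ has the form required by Lemma~\ref{lem:split}. Apply that lemma to $LF/(6k^2D!\,e^4)$, with $\delta=\xi$ and $R=4\eta^{-4}$. Let $z=z_i$ be a heavy spike and $S$ the part containing $i$. Put $F_S=\sum_{j\in S}w_jg_{z_j}$ and $w_S=\sum_{j\in S}w_j\ge\eta^{k+1}$. Since $\eta\le2^{-k^6}$, part (b) of the lemma gives
\begin{equation}\label{eq:small}
|(LF_S)(\omega s)/g_z(\omega s)|\le\Delta\qquad(1\le s\le\eta^{-4}),\qquad\text{where }\Delta=\eta^{-O(k^2)}\sqrt\xi .
\end{equation}

Let $f=F_S/g_z=\sum_{j\in S}w_jg_{z_j-z}$. By part (a), $|q_{z_j-z}(t)|\le1/2$ for $|t|\le2\eta^{-4}$. On this disc, therefore, $w_S/3\le|f|\le2w_S$. For $|t|\le\eta^{-4}$ and $1\le b\le D$, Cauchy's estimate gives
\[
|\eta^{-3b}f^{(b)}(t)|\le2w_S\,b!\,\eta^b\le2w_S\eta .
\]
Let $p(X)=\sum_ac^z_{a0}X^a$. Since $Y_z^b(fg_z)=\eta^{-3b}f^{(b)}g_z$, we have
\[
LF_S/g_z=p(X)f+\sum_{a}\sum_{b\ge1}c^z_{ab}X^a\eta^{-3b}f^{(b)} .
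\]
Using \eqref{eq:small} and $\sum|c^z_{ab}|\le3k\|L\|_z$, we obtain
\[
|p(\omega s)|\le3\Delta/w_S+18k\eta\|L\|_z\qquad(1/2\le s\le1).
\]
A polynomial of degree at most $D$ that is bounded by $1$ on $[1/2,1]$ has coefficients of size $2^{O(D)}$, by Lagrange interpolation at equally spaced points. Hence
\begin{equation}\label{eq:res}
\res_z(L)\le2^{O(k)}\big(\Delta/w_S+\eta\|L\|_z\big).
\end{equation}

We also need a lower bound on $\|L\|_z$. On operators of degree less than $D$, left multiplication by $\partial-\mu-vt$ increases the sum of the $|c_{ab}|$ by a factor of at most $D+3$. So for $a+b\le D$, the coefficients of $X^aY_z^b$ in the basis $t^{a'}\partial^{b'}$ are at most $((D+3)\eta^{-3})^D$. As $\max|c_{ab}|=1$, it follows that $\|L\|_z\ge\eta^{O(k)}$. Dividing \eqref{eq:res} by $\|L\|_z$ gives
\[
\res_z(L)/\|L\|_z\le\eta^{-O(k^2)}\sqrt\xi+2^{O(k)}\eta .
\]
The second term is at most $\gamma/2$ for large $C_1$, and the first is at most $\gamma/2$ for large $C_2$.
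\end{proof}

\begin{lemma}\label{lem:feasible}
The constraints \eqref{eq:lp} are feasible.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:heavy} and the stopping rule of the first loop, each heavy spike $z_j$ lies within $3\eta^3\le\eta^2$ of some point $y(j)\in Z$. In particular $Z\ne\emptyset$. We have $|q_{z_j-y(j)}(t)|\le1$ for $|t|\le1/\eta$, so $|[g_{z_j-y(j)}]_l|\le e\eta^l$ for all $l$. Let $Q_j$ be the Taylor polynomial of degree $k$ of $g_{z_j-y(j)}$. On the unit disc,
\[
|g_{z_j}-Q_jg_{y(j)}|\le e^{3/2}\cdot2e\eta^{k+1}\le25\eta^{k+1}.
\]
For every other spike, let $y(j)$ be any point of $Z$ and let $Q_j=1$. Then $w_j|g_{z_j}-Q_jg_{y(j)}|\le9\eta^{k+1}$ on the unit disc.

Put $H_y=\sum_{j:\,y(j)=y}w_jQ_j$. These polynomials satisfy the first line of \eqref{eq:lp}. The left side of the second line is at most $(25+9k)\eta^{k+1}+\xi\le35k\eta^{k+1}\le\eta^k$.
\end{proof}

\begin{lemma}\label{lem:weights}
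For every solution of \eqref{eq:lp}, the distribution $\nu$ of Line~\ref{line:nu} satisfies $\tran(\nu,\mix)\le2^{-k}\eps$.
\end{lemma}

\begin{proof}
Let $\eps_1=c_12^{-k}\eps$ for a small absolute constant $c_1>0$. By Lemma~\ref{lem:few}, the function
\[
G=\sum_jw_jg_{z_j}-\sum_{y\in Z}H_yg_y
\]
has at most $3k$ terms. We have $|[G]_n|\le\eta^k+\xi\le2\eta^k$ for $n<N$. On the unit disc, $|H_y-H_y(0)|\le6\eta H_y(0)$, and hence $|G|\le14$. Apply Lemma~\ref{lem:split} to $G/14$, with $\delta=\eta^k$ and $R=1/\eps_1$.

By (a), the points of each part $S$ form a set of diameter at most $\eps_1$. Let $a_S$ be the sum of the weights $w_j$ in $S$, and $b_S$ the sum of the weights $H_y(0)$ in $S$. For a point $z_*$ of $S$, evaluation at $t=\omega$ gives
\[
G_S(\omega)/g_{z_*}(\omega)=a_S-b_S+O(\eps_1+\eta)(a_S+b_S).
\]
Summing over the parts and using (b), we get
\[
\sum_S|a_S-b_S|\le O(\eps_1+\eta)+2^{O(k^7)}\eps_1^{-N}\eta^{k/2}.
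\]
Here $N=O(k^2)$ and $\eta^{k/2}=2^{-C_1k^7/2}\eps^{C_1k^2/2}$. So the right side is $O(\eps_1)$ once $C_1$ is large enough in terms of $c_1$. Match mass $\min\{a_S,b_S\}$ inside each part, and match the rest arbitrarily. Since $\Omega$ has diameter $3$, this coupling costs at most $\eps_1+3\sum_S|a_S-b_S|=O(\eps_1)$. A small enough $c_1$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
Only the final loop remains to be analyzed. Suppose that $\nu$ has more than $k$ spikes. Then two of them, $y$ and $y'$ with $\nu(y)\le\nu(y')$, have a common nearest spike $z$ of $\mix$. Hence
\[
\nu(y)|y-y'|\le\nu(y)|y-z|+\nu(y')|y'-z|\le\tran(\nu,\mix).
\]
So the move in Line~\ref{line:merge} costs at most $\tran(\nu,\mix)$, and it at most doubles the error. There are at most $k$ moves, because $|Z|\le2k$. By Lemma~\ref{lem:weights}, the final error is at most $\eps$.
\end{proof}

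\section{Missing Details from Section~\ref{sec:high}}\label{app:high}

We first show that the random direction keeps the spikes apart. Statements of this kind are standard \cite{KMV,MV,FL}; we include a proof for our discrete distribution of directions.

\begin{lemma}\label{lem:proj}
With probability at least $0.99$, we have $|\pi_u(\theta_i)-\pi_u(\theta_j)|\ge\kappa\|\theta_i-\theta_j\|_1$ for all $i,j$.
\end{lemma}

\begin{proof}
Let $P$ be a univariate polynomial of degree at most $2$ with some coefficient of modulus at least $1$. All but at most two integers $n\in\{1,\dots,h\}$ are at distance at least $1/2$ from every root $\zeta$ of $P$. For these integers, $1+|\zeta|\le(2h+3)|n-\zeta|$. Every coefficient of $P$ is bounded by the modulus of the leading coefficient times $\prod_\zeta(1+|\zeta|)$. So $|P(n)|\ge(2h+3)^{-2}$ for these integers.

Fix $\theta_i\ne\theta_j$, and scale $(\mu,\Sigma)=\theta_i-\theta_j$ so that its largest entry has modulus $1$. If this entry is $\mu_a$ or $\Sigma_{aa}$, apply the observation to $x^\top\mu$ or $x^\top\Sigma x$ as a polynomial in $x_a$. If it is $\Sigma_{ab}$ with $a\ne b$, the linear coefficient of $x^\top\Sigma x$ as a polynomial in $x_a$ is $2\sum_{l\ne a}\Sigma_{al}x_l$. Given the other coordinates, it has modulus less than $1$ for at most one value of $x_b$, and otherwise the observation applies.

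In all cases $|\pi_x(\mu,\Sigma)|\ge(2h+3)^{-2}$ with probability at least $1-3/h$. Passing from $x$ to $u$ loses a factor of at most $(2hd)^2$, and $\|(\mu,\Sigma)\|_1\le2d^2$. A union bound over at most $k^2/2$ pairs completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
All directions have norm at most $1$, and $\eps_0=(\eps/dk)^{O(1)}$. So Theorem~\ref{thm:one} gives the stated moment accuracy and the cost of computing the $\nu_p$. The projection in Line~\ref{line:proj} rescales the mean and clips the eigenvalues of the covariance, and it can be approximated in polynomial time. It remains to bound the error, on the event of Lemma~\ref{lem:proj}.

For a cluster $C$, define
\[
I_C=\{j:\dist(\pi_u(\theta_j),C)\le\beta/8\},\qquad w_C=\sum_{j\in I_C}w_j,\qquad s_C=\sum_{j\in I_C}w_j\theta_j .
\]
Different clusters are more than $\beta$ apart, so the sets $I_C$ are disjoint. Since $\tran(\nu_u,\Pi_u(\mix))\le\eps_0$, the indices outside all of them have total weight at most $8\eps_0/\beta$.

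For every direction $p$ of the algorithm and every $\theta\in\Theta_d$,
\[
|\pi_p(\theta)-\pi_u(\theta)|\le3\|p-u\|_2\le6\tau=\beta/8 .
\]
Thus $\psi_C(\pi_p(\theta_j))$ equals $1$ for $j\in I_C$, and equals $0$ for $j\in I_{C'}$ with $C'\ne C$. On $\Omega$, the function $\psi_C$ and both coordinates of $z\psi_C(z)$ are bounded by $1$ and are $O(1/\beta)$-Lipschitz. Since $\pi_p$ is linear, it follows that
\[
|\nu_u(C)-w_C|=O(\eps_0/\beta),\qquad|(A(p),V(p))-\pi_p(s_C)|=O(\eps_0/\beta).
\]
Applied to the exact values $\pi_p(s_C)$, the differences in Line~\ref{line:diff} return exactly $s_C$. Hence
\[
\|\widehat s_C-s_C\|_1=O(d^2\eps_0/\beta^3).
\]

Let $\bar\theta_C=s_C/w_C\in\Theta_d$, or $\bar\theta_C=0$ if $w_C=0$. The points $\pi_u(\theta_j)$, $j\in I_C$, are within $k\beta$ of each other. By Lemma~\ref{lem:proj}, $\|\theta_j-\bar\theta_C\|_1\le k\beta/\kappa=\eps/4$ for every $j\in I_C$ of positive weight. Move each such $\theta_j$ to $\bar\theta_C$. Correcting the weights then moves a mass of $O(k\eps_0/\beta)$ over a distance $O(d^2)$. Therefore
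\[
\tran\Big(\mix,\ \sum_C\nu_u(C)\delta_{\bar\theta_C}\Big)\le\eps/4+O(kd^2\eps_0/\beta).
\]
Moreover,
\[
\nu_u(C)\,\big\|\widehat s_C/\nu_u(C)-\bar\theta_C\big\|_1\le\|\widehat s_C-s_C\|_1+|w_C-\nu_u(C)|\,\|\bar\theta_C\|_1=O(d^2\eps_0/\beta^3).
\]
Projection onto the convex set $\Theta_d$ does not increase the Euclidean distance to $\bar\theta_C$, so it increases the distance in $\|\cdot\|_1$ by a factor $O(d)$ at most. The rounding in Line~\ref{line:proj} adds $\eps/4$. In total,
\[
\tran(\tmix,\mix)\le\eps/2+O(kd^3\eps_0/\beta^3)\le\eps
\]
for a small enough constant $c$.
\end{proof}

\section{Other Related Work}

Running times polynomial in $k$ are known for Gaussian mixtures under other assumptions or for other goals. Ge, Huang and Kakade \cite{GHK} treat general covariances when the parameters are randomly perturbed and the dimension is large. Garg, Kayal and Saha \cite{GKS} recover non-degenerate centered mixtures from exact moments. For a common spherical covariance, the density can be estimated in polynomial time: Diakonikolas and Kane \cite{DK} proved this for means in a ball of radius $O(\sqrt{\log k})$, and Do and Dao \cite{DD} for arbitrary means. Density estimation does not recover the mixing measure. For general covariances, statistical query algorithms need $d^{\Omega(k)}$ resources \cite{DKS}. This is consistent with our result, in which the exponential cost lies entirely in the accuracy of the moments.

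\end{document}
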